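\documentclass[11pt]{article}
\usepackage{times,parskip}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Samples Versus Queries for Making the Gradient Small\\
in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex losses with an $H$-smooth risk, the number of samples needed to find an
$\eps$-stationary point is only polylogarithmic in $H$. Methods that take one gradient per sample
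need a number proportional to $\sqrt H$. \citet{foster} proved this and asked how many gradient
queries it takes to reach the smaller sample size when samples may be reused. We show that no
dimension-free number of queries is enough. Every randomized first-order method either draws
$\Omega(\sqrt{HR/\eps})$ samples or makes a number of queries polynomial in the dimension $d$. This
holds even when the noise is so small that regularized empirical risk minimization succeeds with a
\emph{single} sample. Convex learning therefore has a computational-statistical gap that is
exponential in the smoothness, and among dimension-free first-order methods reusing data saves at
most logarithmic factors.

We also prove two upper bounds that delimit the gap. With $\tilde O(\sigma^2/\eps^2)$ samples,
$\tilde O(d+\sigma^2/\eps^2)$ queries always suffice, and the linear dependence on $d$ is optimal.
If the individual losses are smooth, the gap disappears. The lower bound rests on a construction in
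which gradients carry inherited marks recording which samples were used to compute them.
\end{abstract}

\section{Introduction}

The cost of stochastic convex optimization can be measured in data or in computation. If each sample
is used for one gradient, the two measures coincide. A learner that keeps its samples can hope to
trade one resource for the other, computing more gradients in order to draw fewer samples.

\citet{foster} found a setting in which the possible savings are very large. Let
$F(x)=\E f(x;z)$ be an $H$-smooth average of convex losses, with gradient variance $\sigma^2$ and a
minimizer within distance $R$. The goal is a point with $\nrm{\nabla F(x)}\le\eps$. With one gradient
per sample, this takes $\tilde\Theta(\sqrt{HR/\eps}+\sigma^2/\eps^2)$ samples. With a complete
description of each loss, it takes only $O(\sigma^2\eps^{-2}\log^3(HR/\eps))$. Their second and third
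open problems ask for the tradeoff between samples and computation, and for the number of
\emph{active} queries (gradients of a sample that has already been drawn) needed to obtain
logarithmic dependence on smoothness.

One would expect a modest answer. The sample-efficient algorithm only solves a few strongly convex
empirical problems, and first-order methods usually solve such problems at dimension-free rates. We
show that this expectation is wrong, both for that algorithm and for every other one.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
Losses & Samples $n$ & Queries & \\ \hline
Convex & $\tilde O(\sqrt\kappa+\sigma^2/\eps^2)$ & $\tilde O(\sqrt\kappa+\sigma^2/\eps^2)$ & \citet{foster}\\
Convex & $\le c\sqrt\kappa$ & $\tilde\Omega\big(d^{1/5}/\mathrm{poly}(n)+d/2^{O(n)}\big)$ & Theorem~\ref{thm:lower}\\
Convex (one pass) & $\le c\sqrt\kappa$ & $\tilde\Omega\big(d/\mathrm{poly}(n)\big)$ & Theorem~\ref{thm:lower}\\
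Convex (one pass) & $\tilde O(\sigma^2/\eps^2)$ & $\tilde O(d+\sigma^2/\eps^2)$ & Theorem~\ref{thm:cut}\\ \hline
Convex and smooth & $\tilde O(\sigma^2/\eps^2)$ & $\tilde O(\sqrt\kappa+\sigma^2/\eps^2)$ & Theorem~\ref{thm:smooth}\\ \hline
\end{tabular}
\caption{Samples and gradient queries for finding an $\eps$-stationary point of an $H$-smooth risk on
$\R^d$, for $\sigma\ge\eps$. Here $\kappa=HR/\eps$ or $\kappa=H\Delta/\eps^2$, depending on the function class.}
\label{tab:results}
\end{table}

\subsection{Contributions}

Our results are collected in Table~\ref{tab:results}.
\begin{itemize}
\item Our main theorem determines, up to logarithms, the sample complexity of first-order methods
whose number of queries does not depend on the dimension. It is
$\tilde\Theta(\sqrt{HR/\eps}+\sigma^2/\eps^2)$, the same as with one query per sample.
\item Below this sample size, we determine how the number of queries grows with $d$ when the other
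parameters are fixed. It is linear up to logarithmic factors.
\item When each loss is smooth, we give one method that is nearly optimal in samples and in queries
simultaneously.
\end{itemize}

\textbf{A computational-statistical gap for convex losses.}~~
The lower bound is unconditional. It allows randomization, unbounded queries, function values,
unlimited memory and any order of access to the samples. It also holds for excess risk. In effect, it
turns the classical lower bound on the number of \emph{iterations} of noiseless optimization into a
lower bound on the number of \emph{samples}, at any positive noise level.

\textbf{Relation to earlier lower bounds.}~~
Lower bounds for finite sums and active oracles \citep{ws16,graph} limit the number of queries or
rounds at a dimension-free scale, and so say nothing about a learner that can afford many more.
\citet{amir} prove lower bounds for methods that see only full-batch gradients. \citet{livni} shows
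that many samples are needed to answer an adaptive sequence of gradient queries accurately, which an
optimizer need not do. The idea that an adaptive query can identify the data used to produce it comes
from the fingerprinting lower bounds of adaptive data analysis \citep{hu,su}. There an adversary
writes the queries. Here the learner writes them, and the tracing must be done by fixed convex losses
with a smooth mean. \citet{ads1,ads2} study stationary points of non-smooth risks, for which some
dependence on $d$ is statistically necessary. Our instances are statistically easy in every dimension.

\textbf{Relation to earlier methods.}~~
Our upper bounds follow the recursive regularization of \citet{az18} and use each sample for an
implicit step, as in stochastic proximal methods \citep{wws,ad19,ccd}. The closest cutting-plane
result is due to \citet{marsden}. With one query per sample, they reach excess risk $\eps$ in
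$\tilde O(d+d\sigma^2R^2/\eps^2)$ queries, and in $\tilde O(d+\sigma^2R^2/\eps^2)$ queries when the noise
is isotropic. The number of samples in our cutting-plane method does not depend on $d$.

\section{Setup}

\textbf{Function classes.}~~
We use the model of \citet{foster}. An \emph{instance} consists of a distribution over $z$ and convex
losses $f(\cdot;z):\R^d\to\R$, with a fixed choice of subgradients $\nabla f(x;z)$. The risk
$F(x)=\E f(x;z)$ is $H$-smooth, meaning that $\nabla F$ is $H$-Lipschitz in the Euclidean norm, and
\[
\E\nrm{\nabla f(x;z)-\nabla F(x)}^2\le\sigma^2\qquad\text{for all }x\in\R^d.
\]
The losses themselves need not be smooth. We assume that $F$ has a minimizer $x^*$, and that an initial
point $x_0$ is given. The \emph{domain-bounded} class requires $\nrm{x_0-x^*}\le R$, and we then write
$\kappa=HR/\eps$. The \emph{range-bounded} class requires $F(x_0)-F(x^*)\le\Delta$, and we then write
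$\kappa=H\Delta/\eps^2$. All statements involving $\kappa$ hold for both classes. We assume $\kappa\ge2$ and $d\ge2$.

\textbf{Active oracle.}~~
Samples $z_1,\dots,z_n$ are drawn independently. A query is a pair $(t,x)\in[n]\times\R^d$, and its
answer is $(f(x;z_t),\nabla f(x;z_t))$. A learner chooses its queries and its output $\hat x$ as measurable
functions of the earlier answers and a random seed. It is \emph{one-pass} if the index $t$ never decreases.

\textbf{Sample and query complexity.}~~
For positive integers $n$ and $Q$, an \emph{$(n,Q)$-learner} for a class uses $n$ samples and, on every
instance in the class, makes at most $Q$ queries in expectation and achieves
$\E\nrm{\nabla F(\hat x)}\le\eps$. The \emph{dimension-free sample complexity} is the least $n$ for which
there is a finite $Q$ such that an $(n,Q)$-learner exists in every dimension. This $Q$ may depend
arbitrarily on $H,R,\Delta,\sigma$ and $\eps$.

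\textbf{Recap: The two extremes.}~~
\citet[Corollary 1]{foster} give a learner with $n=Q=\tilde O(\sqrt\kappa+\sigma^2/\eps^2)$. Given complete
descriptions of the losses, $O(\sigma^2\eps^{-2}\log^3\kappa)$ samples suffice and $\Omega(\sigma^2/\eps^2)$
are necessary, for $\kappa\ge8$ and $\sigma\ge4\eps$ (their Corollary 2 and Theorem 4).

\section{Sample Complexity of First-Order Methods}\label{sec:lower}

Our main result says that beating the sample size of accelerated stochastic gradient methods has a
price in queries that grows with the dimension.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for any $\sigma>0$ and any $n\le c\sqrt\kappa$, every
$(n,Q)$-learner in dimension $d$ satisfies
\[
Q\cdot\min\{Q,2^n\}^4\ \ge\ \frac{c\,d}{n^{29}\,(1+\eps/\sigma)^6\,\log^4 d}.
\]
For one-pass learners, $\min\{Q,2^n\}$ can be replaced by $n$.
\end{theorem}

We have not optimized the power of $n$. To read the bound, suppose $n$ and $1+\eps/\sigma$ are
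$d^{o(1)}$. Then every learner needs $d^{1/5-o(1)}$ queries. It needs $d^{1-o(1)}$ queries if it is
one-pass, or if $n=o(\log d)$. Letting $d\to\infty$ and using the bounds recalled above gives the following.

\begin{corollary}\label{cor:free}
For $\kappa\ge8$ and every $\sigma>0$, the dimension-free sample complexity is
$\tilde\Theta(\sqrt\kappa+\sigma^2/\eps^2)$.
\end{corollary}

The gap is clearest for small noise. In the domain-bounded class, let $\sigma=\eps/(4\kappa)$ and
$\lambda=\eps/(2R)$. Let $\hat x$ and $p$ minimize $f(\cdot;z_1)+\frac\lambda2\nrm{\cdot-x_0}^2$ and
$F+\frac\lambda2\nrm{\cdot-x_0}^2$. Strong convexity gives $\E\nrm{\hat x-p}\le\sigma/\lambda$, so
$\E\nrm{\nabla F(\hat x)}\le\lambda R+H\sigma/\lambda=\eps$. Thus one sample determines a solution, while a
dimension-free first-order method needs $\Omega(\sqrt\kappa)$ samples to find one.

The same instances give the classical noiseless rates for excess risk, with samples in place of iterations.

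\begin{corollary}\label{cor:risk}
Fix $H,L,R,\sigma>0$ and integers $n,Q\ge1$, and let $d$ be large enough. For every learner that uses $n$
samples and at most $Q$ queries, there is a domain-bounded instance with $L$-Lipschitz risk on which,
with probability at least $0.9$,
\[
F(\hat x)-F(x^*)\ \ge\ c\min\Big\{\frac{HR^2}{n^2},\ \frac{LR}{\sqrt n}\Big\}.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. We start from a smoothed version of Nemirovski's function
\citep{ny,gn}. It has hidden directions $v_1,\dots,v_N$, and a query exposes $v_{k+1}$ only if it is
correlated with $v_k$ or a later direction. We add three ingredients.

\textbf{Tags.}~~
A loss never shows the learner $v_k$ itself. It shows a copy $v_k+\alpha u$, where $u$ is a random
\emph{tag}. Any query that is correlated with $v_k$ is then correlated with one of the tags.

\textbf{Walls.}~~
Each tag is labeled by a set of samples. Each loss has steep affine pieces that take over when the query
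is correlated with a tag naming that loss. Few losses have an active wall at any fixed point, so walls
hardly affect the variance or the smoothness of $F$. Their normals are mostly noise, so they reveal little.

\textbf{Inheritance.}~~
Tags and walls already stop a one-pass learner. A general learner could still alternate between two
samples, querying each at points built from the other's gradients. To prevent this, when sample $i$ detects
a tag labeled $S$, it answers with a copy labeled $S\cup\{i\}$. The walls force $i\notin S$. Hence every
copy of $v_k$ that is shown names at least $k$ distinct samples, and $v_{n+1}$ stays hidden. We implement
this rule as a maximum of convex functions. Random offsets make the expectation of the maximum smooth.

\section{Query Complexity of Sample-Efficient Methods}\label{sec:upper}

We next show that a number of queries linear in $d$ recovers the sample bound of \citet{foster}. Here
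we assume $\sigma\ge\eps$, which can be arranged by increasing $\sigma$.

\begin{theorem}\label{thm:cut}
There is a one-pass $(n,Q)$-learner with
\[
n=O\Big(\frac{\sigma^2}{\eps^2}\log^3\kappa\Big)\qquad\text{and}\qquad Q=O\big(n+d\log^2\kappa\big).
\]
\end{theorem}

Running a cutting-plane method on each empirical objective would cost about $nd$ queries. We instead keep
one log-concave distribution over candidate solutions, and update it with a piecewise-linear lower model of
each loss. A loss that takes many queries to model causes a proportionally large drop in a potential
shared by all the samples.

Theorems~\ref{thm:lower} and~\ref{thm:cut} exhibit a threshold. Fix all parameters except $d$, and let $C$
be a large constant. For every sample size with $C\sigma^2\eps^{-2}\log^3\kappa\le n\le c\sqrt\kappa$, the
optimal number of queries is $\tilde\Theta(d)$. Once $n$ exceeds $\sqrt\kappa$ by logarithmic factors, it
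no longer depends on $d$.

\textbf{Discussion: Smooth losses.}~~
\citet{foster} propose implementing their algorithm with Katyusha \citep{az17}, at a cost that contains a
product of $\sqrt H$ and a power of $\sigma$. That implementation uses smoothness of the individual losses,
and Theorem~\ref{thm:lower} shows that some such assumption is needed. Under this assumption, the product
can be avoided.

\begin{theorem}\label{thm:smooth}
If every loss is convex and $H$-smooth, there is a one-pass $(n,Q)$-learner with
\[
n=O\Big(\frac{\sigma^2}{\eps^2}\log^3\kappa\Big)\qquad\text{and}\qquad Q=O\big(n+\sqrt{\kappa\log\kappa}\big).
\]
\end{theorem}

Up to logarithms, $n$ is the sample complexity, and $Q$ is the sample complexity plus the noiseless
first-order complexity \citep{carmon}. Both theorems are proved in Appendix~\ref{app:upper}.

\section{Discussion}

For general convex losses, logarithmic dependence on smoothness is available to first-order methods only
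at a cost that grows with the dimension. Several quantitative questions remain open.
\begin{enumerate}
\item \textit{The exponent for many passes.} When $n$ is much larger than $\log d$ and samples can be
revisited, our bounds on $Q$ are roughly $d^{1/5}$ and $d$. The loss arises because a learner can dilute
tags by averaging over many subsets of its samples. We do not know whether this can be turned into an algorithm.
\item \textit{Stronger noise assumptions.} Our hard losses are rarely, but very, steep. If
$\nrm{\nabla f(x;z)-\nabla F(x)}\le\sigma$ for all $x$ and $z$, the subgradient method solves the empirical
problems at a dimension-free rate. What is the best tradeoff under intermediate tail conditions?
\item \textit{Running time.} Theorem~\ref{thm:cut} counts queries and uses exact centroids and quantiles of
log-concave measures. We have not analyzed an implementation based on sampling.
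\end{enumerate}

\appendix

\section{Proofs from Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}

All the lower bounds are rescalings of one statement.

\begin{proposition}\label{prop:main}
There is a universal constant $C$ with the following property. Let $\sigma\in(0,1]$, and consider a learner
that uses $n$ samples and at most $Q$ queries. Put $m=\min\{Q,2^n\}$, or $m=n$ if the learner is one-pass.
Suppose that
\begin{equation}\label{eq:dim}
d\ \ge\ C\,Q\,m^4\,n^{26}\,\sigma^{-6}\log^4d.
\end{equation}
Then there is an instance with variance at most $\sigma^2$ whose risk is $C$-smooth and $C$-Lipschitz, with
$\nrm{x^*}\le Cn^{3/2}$ and $F(0)-F(x^*)\le Cn$, on which with probability at least $0.9$
\[
F(\hat x)-F(x^*)\ge n\qquad\text{and}\qquad\nrm{\nabla F(\hat x)}\ge\frac1{C\sqrt n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:risk}]
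Replace $f(x;z)$ by $ab\,f((x-x_0)/b;z)$. This multiplies gradients by $a$, distances by $b$, values by
$ab$ and smoothness by $a/b$. We apply the proposition with noise level $\min\{1,\sigma/a\}$.

For the theorem, take $a=4C\eps\sqrt n$ and $b=Ca/H$. The instance is $H$-smooth, with radius
$O(\eps n^2/H)$ and range $O(\eps^2n^2/H)$, so it lies in the class when $n\le c\sqrt\kappa$. Stop an
$(n,Q)$-learner after $4Q$ queries. By Markov's inequality, it still achieves $\nrm{\nabla F(\hat x)}<4\eps$
with probability at least $1/2$ on every instance of the class. So \eqref{eq:dim} must fail for the budget
$4Q$. Since $\min\{1,\sigma/a\}^{-6}=O(n^3(1+\eps/\sigma)^6)$, the theorem follows.

For the corollary, take $b=R/(Cn^{3/2})$ and $a=\min\{L,Hb\}/C$. The excess risk is then at least $abn$.
\end{proof}

We prove the proposition for general learners first. Section~\ref{app:onepass} gives the changes for
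one-pass learners.

\subsection{The construction}

\textbf{Parameters.}~~For a large universal constant $C_0$, set
\begin{gather*}
N=2n+2,\qquad D=100N^{3/2},\qquad M=d^6,\qquad B=C_0N^2\log d,\qquad \nu=\sqrt{B/d},\\
\alpha=\frac{\sigma}{40N},\quad \tau=\frac{\alpha}{4m},\quad \beta=\frac{\tau}{BD^2},\quad
T=\frac{\alpha\beta\tau}{10B},\quad \theta=\frac{\alpha}{12D\sqrt{QB}},\quad \delta=\frac{5\nu D}{\theta}.
\end{gather*}
Then $\delta=60BD^2\alpha^{-1}\sqrt{Q/d}$ and $\beta\tau=\alpha^2/(16m^2BD^2)$. If $C$ is large enough in
terms of $C_0$, condition \eqref{eq:dim} gives
\begin{equation}\label{eq:params}
\nu D\le\delta\le\beta\tau/10\qquad\text{and}\qquad d^{-1/2}\le\alpha\delta/B\le T\le1/(10B).
\end{equation}
It also makes $d$ larger than any prescribed constant multiple of $B$, $D$, $Q$, $nm$ and $\sigma^{-2}$.

\textbf{The chain.}~~For $y\in\R^N$ and $k\in[N]$, let
\[
\phi_k(y)=\max\Big\{\sum_{j\le k}\rho_j\big(y_j+4(N-j)\big)-\tfrac12\nrm{\rho}^2\ :\ \rho\in\R^k_{\ge0},\ \sum_j\rho_j\le1\Big\},
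\qquad\phi=\phi_N.
\]
The function $\phi$ is convex, nonnegative and $1$-smooth. Its gradient is the maximizing $\rho$, so it is
$1$-Lipschitz for $\nrm{\cdot}_\infty$. We have $\phi(0)\le4N$ and $\phi(y)\ge y_j+4(N-j)-\frac12$ for each
$j$. The point $y^*_j=-4(N-j)$ has $\phi(y^*)=0$ and $\nrm{y^*}\le3N^{3/2}$. Finally,
\begin{equation}\label{eq:chain}
|y_j|\le1\text{ for all }j\ge k\quad\Longrightarrow\quad\phi(y)=\phi_k(y)\text{ and }\nabla\phi(y)=\nabla\phi_k(y).
\end{equation}
Indeed, if $\rho_j>0$ for some $j>k$, moving mass from $\rho_j$ to $\rho_k$ increases the objective at rate
at least $2-\rho_k+\rho_j>0$.

\textbf{Random vectors.}~~
Each sample will have an \emph{identity} $i\in[M]$. A \emph{label} of level $k\in[N]$ is a pair $\ell=(k,S)$
with $S\subseteq[M]$ and $k\le|S|\le N$. Draw the following \emph{basic vectors} independently from
$\mathcal N(0,I_d/d)$:
\begin{itemize}
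\item directions $v_1,\dots,v_N$, which form the rows of a matrix $V$;
\item a tag $u_\ell$ for each label $\ell$;
\item a mask $w_{\ell,i}$ for each $\ell=(k,S)$ and $i\notin S$;
\item a wall mask $g_{\ell,i,s,j}$ for each label $\ell$, each $i\in[M]$, $s\in\{\pm1\}$ and $j\in[d]$.
\end{itemize}
For $\ell=(k,S)$, let $p_{\ell,i}=u_\ell$ if $i\in S$, and $p_{\ell,i}=w_{\ell,i}$ otherwise. We say that
the vectors $p_{\ell,i}$ and $g_{\ell,i,s,j}$ are \emph{attached} to $i$. Each basic vector is attached to at
most $N$ identities. Define \emph{copies}, \emph{readers} and \emph{wall normals} by
\[
\tilde v_\ell=v_k+\alpha u_\ell,\qquad r_{\ell,i}=\beta u_\ell+w_{\ell,i},\qquad
b_{\ell,i,s,j}=s\theta p_{\ell,i}+g_{\ell,i,s,j}.
\]

\textbf{Pieces.}~~
Fix an identity $i$. An \emph{option} for a coordinate $k\in[N]$ consists of a row vector and an affine
\emph{score}. Coordinate $1$ has a single option, with row $\tilde v_{(1,\{i\})}$ and score $0$. Each coordinate
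$k\ge2$ has the following options:
\begin{itemize}
\item the \emph{default}, with row $v_k$ and score $0$;
\item for each sign $s$ and each label $\ell=(j,S)$ with $j\ge k-1$, $i\notin S$ and $|S|<N$, the option that
\emph{reads} $\ell$, with row $\tilde v_{(k,S\cup\{i\})}$ and score $\alpha\big(s\ip{r_{\ell,i}}{x}-\beta\tau/2\big)$.
\end{itemize}
The pair $(k,S\cup\{i\})$ is a label because $|S|\ge j\ge k-1$. A choice $\omega$ of one option per coordinate
gives a matrix $A_\omega$ of rows and a \emph{regular piece}
\[
q_\omega(x)=\phi(A_\omega x)+(\text{sum of the chosen scores}).
\]
Identity $i$ also has a \emph{wall} $q_\omega(x)=\frac5\nu\ip{b_\omega}{x}-15D$ for each $\omega=(\ell,i,s,j)$.

There are at most $N(M+1)^N$ labels. We can therefore choose $C_0$ so that the number of basic vectors, and
one plus $N$ times the total number of pieces, are both at most $e^{B/10}$.

\textbf{Losses.}~~
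A sample $z$ consists of a uniform identity $i$ and independent standard Gumbel variables $\gamma_\omega$, one
for each piece of $i$. Let $\psi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define
\begin{equation}\label{eq:loss}
\begin{gathered}
\Gamma(x)=10\sqrt{1+\nrm x^2}-3D,\qquad q(x;z)=\max_\omega\{q_\omega(x)+T\gamma_\omega\},\\
f(x;z)=\Gamma(x)+\psi\big(q(x;z)-\Gamma(x)\big).
\end{gathered}
\end{equation}
The map $(a,b)\mapsto b+\psi(a-b)$ is convex, nondecreasing in both arguments, and at least $\max\{a,b\}$.
Hence $f(\cdot;z)$ is convex. The \emph{winner} at $x$ is the first maximizing $\omega$ in a fixed order, and
$\nabla f(x;z)$ is computed from the winner by the chain rule. We call $z$ \emph{moderate} if
$|\gamma_\omega|\le B$ for all $\omega$. This fails with probability at most $2e^{-0.9B}\le d^{-4}$. For a moderate
sample, the value $q_\omega(x)$ of the winner is within $2TB=\alpha\beta\tau/5$ of the largest one.

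\subsection{The risk is smooth and the variance is small}

For $k\le d$, the singular values of a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries are within
$\sqrt{k/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ \citep{ds}. By a union bound, the following hold
together with probability at least $0.99$.
\begin{itemize}
\item[(G1)] Every basic vector has norm at most $2$, and the singular values of $V$ lie in $[\frac12,2]$.
\item[(G2)] Any $d$ or fewer distinct basic vectors form a matrix of operator norm at most $\sqrt B=\nu\sqrt d$.
\end{itemize}
Assume both. Then regular pieces are $3$-Lipschitz and $9$-smooth, and all pieces are $20\sqrt d$-Lipschitz. We
will repeatedly use the bounds
\begin{equation}\label{eq:sizes}
\begin{aligned}
|q_\omega(x)|&\le4\max\{\nrm x,D\}&&\text{for regular pieces},\\
q_\omega(x)&\le10\nrm x-15D&&\text{for walls with }\ip{b_\omega}{x}\le2\nu\nrm x.
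\end{aligned}
\end{equation}
Call such a wall \emph{low} at $x$. If $\nrm x\le D$, low walls are at least $D$ below every regular piece. If
$\nrm x>D$, low walls and regular pieces are at least $3D$ below $\Gamma(x)$.

Let $q_0(x)=\phi(Vx)$ and $F_0=\Gamma+\psi(q_0-\Gamma)$.

\begin{lemma}\label{lem:valid}
Under (G1) and (G2), the risk $F$ is $O(1)$-smooth and $O(1)$-Lipschitz, and the variance is at most $\sigma^2$ at
every point. Moreover, $|F(x)-F_0(x)|\le1$ for $\nrm x\le D$, and $F(x)\ge7\nrm x$ for $\nrm x>D$.
\end{lemma}

\begin{proof}
Call an identity \emph{quiet at $x$} if every vector $g$ attached to it has $|\ip gx|\le\nu\nrm x$. By (G2), fewer
than $d$ basic vectors violate this inequality. So for each $x$, at most a fraction $dN/M\le d^{-4}$ of the
identities are not quiet. All walls of a quiet identity are low.

Let $\nrm x\le D$, let $i$ be quiet at $x$, and let $\omega$ be a regular piece of $i$. Then
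$\nrm{(A_\omega-V)x}_\infty\le\alpha\nu D$, and each score is at most $\alpha$ in absolute value. Also
\[
\nabla q_\omega(x)-\nabla q_0(x)=(A_\omega-V)^\top\nabla\phi(A_\omega x)
+V^\top\big(\nabla\phi(A_\omega x)-\nabla\phi(Vx)\big)+\alpha\sum\pm r_{\ell,i},
\]
where the sum has fewer than $N$ terms. The three terms have norms at most $2\alpha$, $2\sqrt N\alpha\nu D$ and
$4N\alpha$. Hence
\begin{equation}\label{eq:close}
|q_\omega(x)-q_0(x)|\le N\alpha,\qquad\nrm{\nabla q_\omega(x)-\nabla q_0(x)}\le5N\alpha.
\end{equation}
If $i$ is also quiet at a unit vector $e$, the same identity and $\nu D\le\beta$ give the sharper bound
\begin{equation}\label{eq:direction}
|\ip{\nabla q_\omega(x)-\nabla q_0(x)}{e}|\le\alpha\nu+2\sqrt N\alpha\nu D+N\alpha(2\beta+\nu)\le5N\alpha\beta.
\end{equation}

\emph{Smoothness.} We use the standard Gumbel identity (see, e.g., \citealp{alst}): for fixed $i$ and $x$, the
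variable $q(x;z)$ is distributed as $\bar q_i(x)+T\gamma$, where $\gamma$ is standard Gumbel and
$\bar q_i=T\log\sum_\omega e^{q_\omega/T}$. Thus $F=\E_{i,\gamma}F_{i,\gamma}$ with
$F_{i,\gamma}=\Gamma+\psi(\bar q_i+T\gamma-\Gamma)$.

Restrict to a line with unit direction $e$, and write primes for derivatives along it. Each $F_{i,\gamma}'$ is
Lipschitz. With weights $\pi_\omega\propto e^{q_\omega/T}$, almost everywhere on the line
\begin{equation}\label{eq:second}
F_{i,\gamma}''\le10+\mathbf 1\{\bar q_i+T\gamma\ge\Gamma-1\}
\Big(9+\frac{\mathrm{Var}_\pi(q_\omega')}{T}+\big(|\E_\pi q'_\omega|+10\big)^2\Big).
\end{equation}
It suffices to show that, at each point $x$, the right side has expectation $O(1)$ over $(i,\gamma)$. The large
bracket is always $O(d/T)=O(d^2)$. Identities that are not quiet at both $x$ and $e$ therefore contribute $O(1)$.
Consider any other identity.

If $\nrm x>D$, then $\bar q_i(x)\le\Gamma(x)-3D+TB$. The indicator then has probability at most
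$\Pr(T\gamma\ge1)\le e^{-1/T}\le d^{-4}$.

If $\nrm x\le D$, the walls have total weight at most $e^{B/10-D/T}\le d^{-4}$. Hence $|\E_\pi q_\omega'|=O(1)$, and
by \eqref{eq:direction},
\[
\frac{\mathrm{Var}_\pi(q'_\omega)}{T}\le\frac{(5N\alpha\beta)^2+O(d^{-3})}{T}\le\frac{250N^2\alpha}{D^2}+O(d^{-2})=O(1).
\]
Integrating \eqref{eq:second} along the line shows that $F$ is $O(1)$-smooth. Since $F$ is differentiable and
$\E\nabla f(x;z)$ is a subgradient of it, $\E\nabla f(x;z)=\nabla F(x)$.

\emph{Variance and values.} Fix $x$. With probability at least $1-2d^{-4}$, the sample is moderate and its identity
is quiet at $x$. Consider this event. If $\nrm x>D$, both $f$ and $F_0$ have the value and gradient of $\Gamma$ at
$x$. If $\nrm x\le D$, a regular piece wins. Then \eqref{eq:close} gives $|q-q_0|\le2N\alpha$, so
$|f-F_0|\le2N\alpha$. Since $\psi'$ is $\frac12$-Lipschitz and $\nrm{\nabla q_0-\nabla\Gamma}\le12$, it also gives
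\[
\nrm{\nabla f(x;z)-\nabla F_0(x)}\le5N\alpha+12N\alpha\le\sigma/2.
\]
Off this event the gradient difference is $O(\sqrt d)$. So
$\E\nrm{\nabla f-\nabla F_0}^2\le\sigma^2/4+O(d^{-3})\le\sigma^2$. This bounds the variance, and shows that
$\nrm{\nabla F}\le11$. For $\nrm x\le D$ we have $\E(f-F_0)^2=O(dD^2)$, so Cauchy--Schwarz gives
$|F-F_0|\le2N\alpha+O(Dd^{-3/2})\le1$. For $\nrm x>D$ we have $F\ge\Gamma\ge7\nrm x$.
\end{proof}

\begin{lemma}\label{lem:gap}
Under (G1) and (G2), $F$ has a minimizer with $\nrm{x^*}\le D$ and $F(0)-F(x^*)\le4N+2$. If $\nrm x>D$ or
$|\ip{v_{n+1}}{x}|\le\frac12$, then $F(x)-F(x^*)\ge N$ and $\nrm{\nabla F(x)}\ge1/(200\sqrt N)$.
\end{lemma}

\begin{proof}
By (G1), there is a point $x^\circ$ with $Vx^\circ=y^*$ and $\nrm{x^\circ}\le0.06D$. At $x^\circ$ and at $0$ we have
$\Gamma\le-1$, so $F_0(x^\circ)=0$ and $F_0(0)\le4N$. Also $F_0\ge q_0\ge0$. By Lemma~\ref{lem:valid}, the minimum of
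$F$ is attained in the ball of radius $D$ and lies in $[-1,1]$. This proves the first claim.

If $\nrm x\le D$ and $|\ip{v_{n+1}}x|\le\frac12$, then $F(x)\ge q_0(x)-1\ge4(N-n-1)-2=2N-2$, so the gap is at least
$2N-3\ge N$. If $\nrm x>D$, the gap is at least $6\nrm x$. In both cases the gradient bound follows from
$\nrm{\nabla F(x)}\,\nrm{x-x^*}\ge F(x)-F(x^*)$.
\end{proof}

\subsection{What the learner can see}

Fix the learner's seed and $n$ moderate samples, and let $I$ be their set of identities. Probabilities in this
subsection are over the basic vectors, which are independent of these choices. We may assume that the learner makes
exactly $Q$ queries, and we treat its output as query number $Q+1$.

Call a label $(k,S)$ \emph{native} if $S\subseteq I$, and \emph{foreign} otherwise. Since $|I|\le n$, \emph{no native
label has level greater than $n$}. A piece of an identity in $I$ is native if all the labels appearing in it are native.
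Note that an option that reads a foreign label also has a foreign row. The \emph{pruned run} is the run of the learner in
which the maximum in \eqref{eq:loss} is restricted to native pieces.

\begin{lemma}\label{lem:prune}
There is an event of probability at least $0.99$ on which, if (G1) and (G2) hold, the true run equals the pruned run.
\end{lemma}

\begin{proof}
The pruned run is independent of all basic vectors with foreign labels. So, except with probability
$2(Q+1)e^{B/10-B/2}\le0.01$, every such vector $g$ and every query $x$ of the pruned run satisfy
$|\ip gx|\le\nu\nrm x$. In particular, foreign walls are low at $x$. We check that the two answers at $x$ agree.

Suppose $\nrm x\le D$. A foreign wall cannot win. If a regular piece reads a foreign label, replace that option by the
default. The score increases by at least $\alpha(\beta\tau/2-2\nu D)$, and the $\phi$ term changes by at most
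$\alpha\nu D$. By \eqref{eq:params} and $\nu D=\theta\delta/5$, the net gain exceeds $\alpha\beta\tau/5$, so the original
piece cannot win. The winner is therefore native.

Suppose $\nrm x>D$. Either the winner is native, or $q(x;z)<\Gamma(x)-1$, in which case both answers are those of
$\Gamma$. Induction over the queries completes the proof.
\end{proof}

We next describe answers that do not expose any direction $v_k$. A \emph{formula} is one of the following:
\begin{itemize}
\item the symbol $\star$;
\item a native wall;
\item a native regular piece whose first $k$ rows are copies, with $\phi$ replaced by $\phi_k$, for some $k\in[N]$.
\end{itemize}
A formula \emph{shows} the vectors needed to evaluate it: none, one wall normal, or the first $k$ rows together with the
readers in its scores. To answer a query \emph{by a formula}, use it as the winner in \eqref{eq:loss}, with the offset of
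the queried sample. If the formula is $\star$, or belongs to another identity, answer with the value and gradient of $\Gamma$.

A \emph{script} is a sequence $a$ of at most $Q$ formulas. Let $x(a)$ be the learner's next query when its earlier queries
are answered by these formulas. For a fixed script, $x(a)$ is a function of the vectors that $a$ shows. Let $\cC_k(a)$ be
the set of labels of level $k$ whose copies it shows. Each formula shows at most one copy per level, and each level has at
most $2^n$ native labels. Hence $|\cC_k(a)|\le m$.

The next lemma says that progress along $v_k$ always leaves a trace on the tags.

\begin{lemma}\label{lem:trace}
There is an event of probability at least $0.99$ on which, if (G2) holds, every script $a$ with $\nrm{x(a)}\le D$ and every
$k\in[N]$ satisfy
\begin{equation}\label{eq:trace}
\Big|\ip{v_k}{x(a)}-\frac1\alpha\sum_{\ell\in\cC_k(a)}\ip{u_\ell}{x(a)}\Big|\le\frac14.
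\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ and $k$. Define three linear combinations of basic vectors:
\[
\zeta_0=v_k-\frac1\alpha\sum_{\ell\in\cC_k(a)}u_\ell,\qquad
\zeta_1=\frac\beta\alpha\sum_{\ell=(k,S)\in\cC_k(a)}\ \sum_{i\in I\setminus S}w_{\ell,i},\qquad
\zeta_2=-\theta\sum s\,c_{\ell,i}\,g_{\ell,i,s,j}.
\]
The last sum runs over the distinct wall normals $b_{\ell,i,s,j}$ that $a$ shows, and $c_{\ell,i}$ is the coefficient of
$p_{\ell,i}$ in $\zeta_0+\zeta_1$. Thus $|c_{\ell,i}|\le1/\alpha$. Let $\zeta=\zeta_0+\zeta_1+\zeta_2$.

The coefficient vector of $\zeta$ is orthogonal to that of every shown vector. For a copy with label in $\cC_k(a)$, the inner
product is $1-\alpha/\alpha=0$. For a reader of such a label, it is $-\beta/\alpha+\beta/\alpha=0$. For a wall normal, it is
$s\theta c_{\ell,i}-s\theta c_{\ell,i}=0$. The other shown copies and readers share no basic vector with $\zeta$.

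All these vectors are jointly Gaussian, so $\zeta$ is independent of the shown vectors, and hence of $x(a)$. Its coefficient
vector has norm at most $2\sqrt m/\alpha$. Therefore, except with probability $2e^{-QB/2}$,
\[
|\ip{\zeta}{x(a)}|\le\frac{2\sqrt m}{\alpha}\sqrt{\frac{QB}{d}}\,\nrm{x(a)}\le\frac{\sqrt m\,\delta}{D}\nrm{x(a)}\le\frac{\nrm{x(a)}}{12D}.
\]
There are at most $N(Q+1)e^{QB/10}$ pairs $(a,k)$, so this holds for all of them with probability at least $0.99$. Finally, (G2) gives
\[
\nrm{\zeta_1}\le\sqrt{Bnm}\,\frac\beta\alpha\le\frac1{12D},\qquad
\nrm{\zeta_2}\le\sqrt{BQ}\,\frac\theta\alpha=\frac1{12D}.
\]
Hence $|\ip{\zeta_0}{x(a)}|\le\frac14$ when $\nrm{x(a)}\le D$.
\end{proof}

\begin{lemma}\label{lem:script}
If (G1), (G2) and the conclusion of Lemma~\ref{lem:trace} hold, every answer in the pruned run is given by a formula.
\end{lemma}

\begin{proof}
Suppose that the answers so far are given by a script $a$. Let the next query be $x=x(a)$, on a sample with identity $i$. If a wall
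wins, it is the required formula. If a regular piece wins and $\nrm x>D$, the formula is $\star$. So assume that a regular piece
$\omega$ wins and that $\nrm x\le D$.

We first claim that
\begin{equation}\label{eq:private}
|\ip{p_{\ell,i}}{x}|\le\delta\qquad\text{for every native label }\ell.
\end{equation}
Otherwise, choose the sign $s$ with $s\ip{p_{\ell,i}}x>\delta$. By (G2), the average of the $d$ masks $g_{\ell,i,s,j}$ has norm at most
$\nu$. So some $j$ has $\ip{b_{\ell,i,s,j}}x\ge\theta\delta-\nu D=4\nu D$. That wall has value at least $5D$, whereas
$q_\omega(x)\le4D$ by \eqref{eq:sizes}. This contradicts the choice of $\omega$.

Let $k+1$ be the first coordinate at which $\omega$ uses the default. It exists because no native label has level $n+1$, and $k\ge1$.
We next claim that
\begin{equation}\label{eq:tail}
|\ip{v_j}x|\le\tfrac12\qquad\text{for all }j\ge k.
\end{equation}
Suppose this fails for some $j$. By \eqref{eq:trace}, some $\ell=(j,S)\in\cC_j(a)$ has $|\ip{u_\ell}x|>\alpha/(4m)=\tau$. Since
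$\tau>\delta$, \eqref{eq:private} forces $i\notin S$. Also $|S|\le n<N$. So coordinate $k+1$ has a native option that reads $\ell$, with
the sign of $\ip{u_\ell}x$.

Replace the default by this option. By \eqref{eq:private} applied to $p_{\ell,i}=w_{\ell,i}$, its score is at least
$\alpha(\beta\tau/2-\delta)$. By \eqref{eq:private} applied to the tag $u_{(k+1,S\cup\{i\})}$, the $\phi$ term changes by at most
$\alpha\delta$. The net gain is at least $\alpha(\beta\tau/2-2\delta)\ge0.3\,\alpha\beta\tau$. This exceeds $\alpha\beta\tau/5$ and again
contradicts the choice of $\omega$.

By \eqref{eq:private} and \eqref{eq:tail}, $|(A_\omega x)_j|\le\frac12+\alpha\delta\le1$ for all $j\ge k$. By \eqref{eq:chain}, replacing
$\phi$ with $\phi_k$ changes neither the value nor the gradient of $q_\omega$ at $x$. The first $k$ rows of $A_\omega$ are copies, so
this is a formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for general learners]
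With probability at least $0.95$ over the basic vectors, the samples and the seed, all samples are moderate, (G1) and (G2) hold, and so
do the events of Lemmas~\ref{lem:prune} and~\ref{lem:trace}. By Lemmas~\ref{lem:prune} and~\ref{lem:script}, the output is then
$\hat x=x(a)$ for some script $a$. Since $\cC_{n+1}(a)$ is empty, \eqref{eq:trace} shows that either $\nrm{\hat x}>D$ or
$|\ip{v_{n+1}}{\hat x}|\le\frac14$.

By averaging, there is a fixed choice of basic vectors satisfying (G1) and (G2) for which this conclusion has probability at least $0.95$
over the samples and the seed. Lemmas~\ref{lem:valid} and~\ref{lem:gap} complete the proof.
\end{proof}

\subsection{One-pass learners}\label{app:onepass}

Here inheritance is not needed. Keep the parameters, with $m=n$. Let the labels be the pairs $(k,\{i\})$ for $k\in[N]$ and $i\in[M]$.
Identity $i$ has one regular piece, with rows $\tilde v_{(k,\{i\})}$ and no scores, and it has walls for its own $N$ labels only. There
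are no readers and no masks $w_{\ell,i}$.

Lemmas~\ref{lem:valid} and~\ref{lem:gap} hold with the same proofs. Every piece of a drawn sample is native, so no pruning is needed.
Lemma~\ref{lem:trace} holds with $\zeta_1=0$, because $|\cC_k(a)|\le n$. The identities $i_1,\dots,i_n$ are distinct except with probability
$n^2/M$.

In place of Lemma~\ref{lem:script}, we show by induction over the queries that each answer from sample $t$ is given by a formula showing no
copy of level greater than $t$. As before, the only case to check is a regular winner at a point with $\nrm x\le D$. There
\eqref{eq:private} holds for the labels of $i_t$. For $j\ge t$, the induction hypothesis gives $\cC_j(a)\subseteq\{(j,\{i_t\})\}$. So
\eqref{eq:trace} yields
\[
|\ip{\tilde v_{(j,\{i_t\})}}{x}|\le\tfrac14+\delta/\alpha+\alpha\delta\le1.
\]
By \eqref{eq:chain}, the answer is given by the formula that uses $\phi_t$. Thus $\cC_{n+1}(a)$ is empty at the end of the run, and the proof
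concludes as before. \qed

\section{Proofs from Section~\ref{sec:upper}: Upper Bounds}\label{app:upper}

The notation of this appendix is independent of Appendix~\ref{app:lower}. Let $J=\lceil\log_2\kappa\rceil$ and
$n_0=\lceil512J^2\sigma^2/\eps^2\rceil$. Given a center $w$ and $\lambda>0$, write
\[
h_z=f(\cdot;z)+\tfrac\lambda2\nrm{\cdot-w}^2,\qquad G=\E h_z,\qquad p=\arg\min G,\qquad\xi_z=\nabla h_z(p).
\]
Then $\E\xi_z=0$, $\E\nrm{\xi_z}^2\le\sigma^2$, and
\begin{equation}\label{eq:minorant}
h_z(y)\ge h_z(p)+\ip{\xi_z}{y-p}+\tfrac\lambda2\nrm{y-p}^2\qquad\text{for all }y.
\end{equation}
A \emph{solver} takes $(w,\lambda)$, uses $n_0$ fresh samples, and returns a point $\hat p$ with
\begin{equation}\label{eq:solver}
\lambda^2\,\E\nrm{\hat p-p}^2\le\frac{\lambda^2\nrm{w-p}^2+\eps^2}{J}.
\end{equation}

\begin{lemma}\label{lem:outer}
For $k=0,\dots,J$, let $\lambda_k=2^kH/\kappa$, let $x_{k+1}$ be the output of a solver on $(x_k,\lambda_k)$, and let $p_k$ be the
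corresponding exact minimizer. Then $\lambda_k^2\,\E\nrm{x_k-p_k}^2=O(\eps^2)$ for each $k$, and $\E\nrm{\nabla F(x_{J+1})}=O(\eps)$.
\end{lemma}

\begin{proof}
Let $g_k=\nabla F(p_k)=\lambda_k(x_k-p_k)$. We have $\nrm{x_0-p_0}\le R$ in the domain-bounded class, and
$\lambda_0\nrm{x_0-p_0}^2\le2\Delta$ in the range-bounded class. In both cases $\nrm{g_0}^2\le2\eps^2$.

Put $e_k=\lambda_{k+1}(x_{k+1}-p_k)$, so that $\lambda_{k+1}(p_{k+1}-p_k)=e_k-g_{k+1}$. Monotonicity of $\nabla F$ gives
$\ip{g_{k+1}-g_k}{e_k-g_{k+1}}\ge0$. Thus $g_{k+1}$ lies in the ball with diameter $[g_k,e_k]$, and
\[
\nrm{g_{k+1}}^2\le\tfrac14\big(\nrm{g_k+e_k}+\nrm{g_k-e_k}\big)^2\le\nrm{g_k}^2+\nrm{e_k}^2.
\]
By \eqref{eq:solver}, the quantity $\E\nrm{g_k}^2+\eps^2$ grows by a factor of at most $1+4/J$ per stage, so it stays below $3e^4\eps^2$.
Since $\lambda_J\ge H$, we have $\nrm{\nabla F(x_{J+1})}\le\nrm{g_J}+\lambda_J\nrm{x_{J+1}-p_J}$, whose expectation is $O(\eps)$.
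\end{proof}

The procedure uses $(J+1)n_0=O(\sigma^2\eps^{-2}\log^3\kappa)$ samples. Running it with $\eps$ divided by a constant gives
$\E\nrm{\nabla F(\hat x)}\le\eps$. It remains to construct solvers and count their queries.

\subsection{General convex losses}

We use three facts about a log-concave density $\pi$ with mean $\bar x$.
\begin{itemize}
\item Every halfspace containing $\bar x$ has mass at least $1/e$ (Gr\"unbaum's inequality; see \citealp{lv}).
\item For convex $h$, the function $c\mapsto\pi(h\le c)$ is log-concave (Pr\'ekopa's theorem).
\item If $-\log\pi$ is $a$-strongly convex, then $\E_\pi e^{\ip v{X-\bar x}}\le e^{\nrm v^2/(2a)}$ for all $v$ \citep{ledoux}.
\end{itemize}

\begin{lemma}\label{lem:model}
Let $-\log\pi$ be finite and $a$-strongly convex, let $\pi$ have mean $\bar x$, and let $h:\R^d\to\R$ be convex. There is a procedure that
makes $3K$ first-order queries to $h$, for an adaptively chosen finite $K\ge1$. It returns a point $y$ and a convex piecewise-linear function
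$\hat h\le h$ with
\[
a\nrm{y-\bar x}^2\le6K\qquad\text{and}\qquad\log\E_\pi e^{-\hat h}\le-h(y)-K/2+2.
\]
\end{lemma}

\begin{proof}
Run the center-of-gravity method under $\pi$. Start from $P_0=\R^d$. Query the mean $y_j$ of $\pi$ conditioned on $P_{j-1}$, and set
$P_j=P_{j-1}\cap\{x:\ip{\nabla h(y_j)}{x-y_j}\le0\}$. If the subgradient is zero, use any halfspace with $y_j$ on its boundary. The first fact
gives $e^{-j}\le\pi(P_j)\le(1-1/e)^j$. Jensen's inequality and the third fact give $\pi(P_{j-1})e^{\ip v{y_j-\bar x}}\le e^{\nrm v^2/(2a)}$ for
all $v$. Hence $a\nrm{y_j-\bar x}^2\le2j$.

After $3K$ queries, let $\hat h_K$ be the maximum of the tangents found, and let $b_K$ be the least value found. For $t>0$, define the quantile
\[
\chi_K(t)=\inf\{c:\pi(\hat h_K\le c)\ge e^{-t}\}.
\]
It is nonincreasing in $t$, convex in $t$ by the second fact, and nondecreasing in $K$. The set $\{\hat h_K<b_K\}$ lies in $P_{3K}$, whose mass
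is less than $e^{-K}$. Hence $\chi_K(K)\ge b_K$.

Stop at the first $K$ for which the right derivative of $\chi_K$ at $K$ is at least $-\frac12$. If we do not stop at $K$, convexity gives
\begin{equation}\label{eq:nostop}
\chi_K(t)\ge b_K+(K-t)/2\qquad\text{for }0<t\le K.
\end{equation}
Now $\chi_K(1)$ is at most the corresponding quantile of $h$. Also $b_K\ge-O(\sqrt K)$, since $h$ has an affine minorant. So \eqref{eq:nostop}
cannot hold for all $K$, and the procedure stops.

At the stopping index, $\chi_K(t)\ge b_K+(K-1-t)/2$ for all $t>0$. For $t\ge K$ this follows from the stopping rule and convexity. For
$K-1\le t\le K$ it follows from monotonicity. For $t\le K-1$ it follows from \eqref{eq:nostop} at $K-1$. Therefore
\[
\E_\pi e^{-\hat h_K}=\int_0^\infty e^{-t-\chi_K(t)}\,dt\le2e^{-b_K-(K-1)/2}.
\]
Return $\hat h_K$ and a queried point of value $b_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
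The solver is a form of continuous exponential weights. Set
\[
\Lambda=2n_0+\frac d2\log\big(1+J(1+H/\lambda)\big),\qquad a=\frac{4\lambda^2\Lambda}{\eps^2},\qquad\eta=\frac{aJ}{\lambda n_0}.
\]
Start from $\pi_0=\mathcal N(w,I_d/a)$. For $t=1,\dots,n_0$, apply Lemma~\ref{lem:model} to $\pi_{t-1}$ and $\eta h_{z_t}$, obtaining
$K_t$, $y_t$ and $\hat h_t$. Put $\pi_t\propto\pi_{t-1}e^{-\hat h_t}$. Return the average $\hat p$ of the points $y_t$.

Let $\mu=\mathcal N\big(p,I_d/(a+n_0\eta(H+\lambda))\big)$ and $\Phi_t=\mathrm{KL}(\mu\,\|\,\pi_t)\ge0$. By the lemma,
\[
\Phi_t-\Phi_{t-1}=\E_\mu\hat h_t+\log\E_{\pi_{t-1}}e^{-\hat h_t}\le\eta\,\E_\mu h_{z_t}-\eta h_{z_t}(y_t)-K_t/2+2.
\]
Bound $h_{z_t}(y_t)$ from below by \eqref{eq:minorant}. If $\bar x_{t-1}$ is the mean of $\pi_{t-1}$, then $\ip{\xi_{z_t}}{\bar x_{t-1}-p}$ has
conditional mean zero, and
\[
\eta\,|\ip{\xi_{z_t}}{y_t-\bar x_{t-1}}|\le\eta\nrm{\xi_{z_t}}\sqrt{6K_t/a}\le K_t/4+6\eta^2\nrm{\xi_{z_t}}^2/a.
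\]
Taking conditional expectations and summing,
\[
\E\sum_{t=1}^{n_0}\Big(\frac{K_t}4+\frac{\eta\lambda}2\nrm{y_t-p}^2\Big)
\le\Phi_0+n_0\eta\big(\E_\mu G-G(p)\big)+2n_0+\frac{6n_0\eta^2\sigma^2}{a}.
\]
By the $(H+\lambda)$-smoothness of $G$ and the formula for the divergence between Gaussians, the first three terms sum to at most
$\frac a2\nrm{w-p}^2+\Lambda$. The last term is at most $a\eps^2/(4\lambda^2)=\Lambda$, by the choice of $n_0$. So the right side is at most
\[
\frac a2\Big(\nrm{w-p}^2+\frac{\eps^2}{\lambda^2}\Big)=2\Lambda\Big(1+\frac{\lambda^2\nrm{w-p}^2}{\eps^2}\Big).
\]
Since $\eta\lambda n_0=aJ$, Jensen's inequality gives \eqref{eq:solver}. The expected number of queries is
$3\,\E\sum_tK_t\le24\Lambda(1+\lambda^2\nrm{w-p}^2/\eps^2)$. By Lemma~\ref{lem:outer}, each of the $J+1$ stages therefore makes
$O(n_0+d\log\kappa)$ queries in expectation.
\end{proof}

\subsection{Smooth losses}

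\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The solver runs accelerated stochastic gradient descent on the Moreau envelopes of the losses. Let $\eta=128J/(\lambda n_0^2)$, so that
$\eta\lambda\le1$. Define
\[
h_z^\eta(x)=\min_y\Big\{h_z(y)+\frac{\nrm{y-x}^2}{2\eta}\Big\},\qquad\Psi=\E h_z^\eta.
\]
Write $\mathrm{prox}_z(x)$ for the minimizer, so that $\nabla h^\eta_z(x)=(x-\mathrm{prox}_z(x))/\eta$. The function $\Psi$ is convex and
$1/\eta$-smooth.

\emph{Growth.} The envelope of the right side of \eqref{eq:minorant} is
\[
h_z(p)+\frac{\ip{\xi_z}{x-p}+\frac\lambda2\nrm{x-p}^2-\frac\eta2\nrm{\xi_z}^2}{1+\eta\lambda}.
\]
Taking expectations and using $\Psi(p)\le G(p)$,
\begin{equation}\label{eq:growth}
\Psi(x)-\Psi(p)\ge\tfrac\lambda4\nrm{x-p}^2-\tfrac\eta2\sigma^2.
\end{equation}

\emph{Variance.} Fix $x$, let $y$ solve $y+\eta\nabla G(y)=x$, and let $\xi=\nabla h_z(y)-\nabla G(y)$. Then $\mathrm{prox}_z(x+\eta\xi)=y$.
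Proximal maps are nonexpansive, so $\nrm{\mathrm{prox}_z(x)-y}\le\eta\nrm\xi$. Hence $\nabla h_z^\eta(x)$ has variance at most $\sigma^2$.

\emph{An unbiased estimate.} We use a randomly truncated telescoping sum \citep{rg,acjjs}. The problem defining $\mathrm{prox}_z(x)$ has
condition number at most $2+\eta H$. Starting from $y^{(0)}=x$, restarted accelerated gradient descent \citep{nesterov} produces points with
$\nrm{y^{(j)}-\mathrm{prox}_z(x)}\le4^{-j}\nrm{x-\mathrm{prox}_z(x)}$, using $O(j\sqrt{2+\eta H})$ queries. Draw a fresh $z$, draw $j\ge1$ with
probability $2^{-j}$, and set $\hat g=2^j(y^{(j-1)}-y^{(j)})/\eta$. Given $z$, this has mean $\nabla h_z^\eta(x)$ and second moment at most
$\sum_j25\cdot8^{-j}\nrm{\nabla h^\eta_z(x)}^2$. Therefore
\[
\E\hat g=\nabla\Psi(x),\qquad\E\nrm{\hat g}^2\le4\nrm{\nabla\Psi(x)}^2+4\sigma^2,
\]
and the expected number of queries is $O(\sqrt{2+\eta H})$.

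\emph{Acceleration.} The analysis is that of acceleration under a growth condition on the noise \citep{vbs}. Let $a_t=\eta t/32$ and
$A_t=a_1+\dots+a_t=\eta t(t+1)/64$. Starting from $y_0=u_0=w$, iterate
\[
s_t=\frac{A_{t-1}y_{t-1}+a_tu_{t-1}}{A_t},\qquad y_t=s_t-\frac\eta4\hat g_t,\qquad u_t=u_{t-1}-a_t\hat g_t,
\]
where $\hat g_t$ is the estimate at $s_t$. Put $g_t=\nabla\Psi(s_t)$. Conditionally on the past,
\begin{align*}
\E\Psi(y_t)&\le\Psi(s_t)-\tfrac\eta8\nrm{g_t}^2+\tfrac\eta8\sigma^2,\\
A_t\Psi(s_t)&\le A_{t-1}\Psi(y_{t-1})+a_t\Psi(p)+a_t\ip{g_t}{u_{t-1}-p},\\
\tfrac12\E\nrm{u_t-p}^2&\le\tfrac12\nrm{u_{t-1}-p}^2-a_t\ip{g_t}{u_{t-1}-p}+2a_t^2\big(\nrm{g_t}^2+\sigma^2\big).
\end{align*}
These follow from smoothness, from convexity, and from expanding the square, respectively. Since $2a_t^2\le\eta A_t/8$, the potential
$A_t(\Psi(y_t)-\Psi(p))+\frac12\nrm{u_t-p}^2$ increases in expectation by at most $\eta A_t\sigma^2/4$ at step $t$. Summing, and using
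\eqref{eq:growth},
\[
\frac\lambda4\,\E\nrm{y_{n_0}-p}^2\le\frac{32\nrm{w-p}^2}{\eta n_0^2}+n_0\eta\sigma^2.
\]
By the choice of $\eta$ and $n_0$, this gives \eqref{eq:solver} for $\hat p=y_{n_0}$.

The solver makes $O(n_0\sqrt{2+\eta H})=O(n_0+\sqrt{JH/\lambda})$ queries in expectation. Summing over $\lambda=2^kH/\kappa$ in
Lemma~\ref{lem:outer} gives $Q=O(n+\sqrt{\kappa\log\kappa})$.
\end{proof}

\end{document}
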